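\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Size of the Monotone Mean-Variance Gap\\ Under Convex Portfolio Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

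\begin{abstract}
\noindent
In a diffusion market with constant coefficients, monotone mean-variance (MMV) and mean-variance (MV) portfolio selection are equivalent under cone constraints. We determine by how much the equivalence fails under each closed convex constraint that excludes the zero portfolio. The normalized gap between the optimal values is $\exp(-\delta^2/2+O(1+\delta))$, where $\delta$ is computed from the projections of the positive multiples of the market price of risk onto the constraint set. The error is uniform in the constraint, the dimension, and the risk aversion $\theta$. As $\theta\downarrow0$, the logarithm of the gap has order $-\log^2\theta$ or $-\theta^{-2}$ for polyhedra, while two-asset examples realize every order $-\theta^{-\alpha}$ with $0<\alpha<2$. In the same limit, the loss of an MMV investor who follows the MV strategy has the same exponent, for all such constraints that are semialgebraic and do not fix the expected excess return.
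\end{abstract}

\section{Introduction}
\label{sec:intro}

The mean-variance (MV) criterion of \cite{markowitz} assigns to a square-integrable payoff $X$ the value
\begin{align}
\label{eq:MV}
\wt J_\theta(X)=\Eb[X]-\frac\theta2\,\mathrm{Var}[X],
\end{align}
where $\theta>0$ measures risk aversion. Above the bliss point $\Eb[X]+1/\theta$, additional wealth lowers this value. \cite{mmrt} remove the defect by passing to the smallest monotone majorant of $\wt J_\theta$, the monotone mean-variance (MMV) criterion
\begin{align}
\label{eq:MMV}
J_\theta(X)=\inf\Big\{\Eb[\Lambda X]+\frac{\Eb[\Lambda^2]-1}{2\theta}:\ \Lambda\in L^2,\ \Lambda\ge0,\ \Eb[\Lambda]=1\Big\}.
\end{align}

In continuous time, the two criteria often select the same portfolio. \cite{tz} observe this in a stochastic factor model, and \cite{sl} and \cite{cerny} explain it for unconstrained markets with continuous prices. \cite{sz} prove the equivalence under convex cone constraints and constant coefficients. Their solution is governed by one vector, the projection of the market price of risk onto the cone, and they ask what happens for other convex sets. \cite{hsx} allow random coefficients under cone constraints, and \cite{ds} treat continuous prices with a general class of trading constraints. Explicit solutions in which the criteria disagree are found by \cite{llp} and \cite{crs}, in markets where prices jump.

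The economic reason for the equivalence is that an investor whose wealth moves continuously can leave the market on reaching the bliss point. A mandate with a minimum holding removes this option. The equivalence can then hold only approximately, and the question is how good the approximation is for a given mandate.

This paper answers that question in the market of \cite{sz}. Let $\xi$ be the market price of risk, let $K$ be the closed convex set of permitted volatility exposures, and suppose that $\eps:=\mathrm{dist}(0,K)>0$. If the interest rate is zero, Theorem \ref{thm:gap} states that the gap $\Gamma$ between the optimal MMV and MV values over a horizon $T$ satisfies
\begin{align}
\label{eq:intro}
\Big|\log\frac{\Gamma}{\theta\eps^2T}+\frac{\delta^2}{2}\Big|\le C(1+\delta),
\qquad
\delta=\frac1{\sqrt T}\int_0^{1/\theta}\frac{\dd z}{|\Proj_K[z\xi]|},
\end{align}
where $C$ depends only on an upper bound for $|\xi|\sqrt T$. The theorem covers nonzero interest rates too, with $\delta$ given by a one-dimensional variational problem. The lower bound on $\Gamma$ limits any extension of the equivalence beyond cones, and the upper bound shows that its exponent is correct for every individual constraint.

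We then fix $K$ and let $\theta\downarrow0$. Under a nondegeneracy condition, Theorem \ref{thm:loss} shows that the same exponent describes the loss of an MMV investor who uses the MV strategy. Corollary \ref{cor:rates} shows that polyhedra admit just two orders of decay, while general convex sets admit a continuum of them.

The closest works are \cite{sz}, \cite{hsx}, and \cite{ds}, which identify situations with $\Gamma=0$. We know of no earlier estimate of a positive gap caused by a convex constraint. The first two works use the homogeneity of cones to solve both problems, whereas we have a closed form for neither. Instead, we reduce the gap to the probability that the MV marginal utility martingale hits zero, and we bound the volatility of that martingale from both sides. The exponent in \eqref{eq:intro} resembles the small-time formula of \cite{varadhan}. Here, however, there need be no small parameter, and the volatility depends on an unknown value function. The main point of the proof is that our two volatility bounds define distances that differ by a bounded amount, uniformly in $K$.

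Section \ref{sec:model} sets up the two problems. Section \ref{sec:main} analyzes the MV solution, estimates the hitting probability, and derives the comparison results. Section \ref{sec:con} concludes.

\section{Model}
\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\Fc_t)$. The market has an interest rate $r\in\Rb$ and $n\le d$ stocks, with excess return vector $B$ and $n\times d$ volatility matrix $\sigma$. All coefficients are constant, and $\Sigma=\sigma\sigma^\top$ is invertible. If $\pi(t)$ lists the amounts held in the stocks, wealth evolves by
\[
\dd X^\pi(t)=\big(rX^\pi(t)+\pi(t)^\top B\big)\dd t+\pi(t)^\top\sigma\,\dd W(t),\qquad X^\pi(0)=x_0 .
\]
Given a nonempty closed convex set $\Pi\subset\Rb^n$, let $\Ac$ consist of the progressively measurable $\Pi$-valued processes with $\Eb\int_0^T|\pi|^2\dd t<\infty$. Both problems below are precommitted.

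\begin{problem}[Constrained MMV Problem]
\label{prob:MMV}
Find $V:=\sup_{\pi\in\Ac}J_\theta(X^\pi(T))$.\footnote{\cite{sz} use strictly positive densities in \eqref{eq:MMV}. The infimum is the same, as one sees by replacing $\Lambda$ with $(1-s)\Lambda+s$ and letting $s\downarrow0$. We never need the supremum defining $V$ to be attained.}
\end{problem}

\begin{problem}[Constrained MV Problem]
\label{prob:MV}
Find $\wt V:=\sup_{\pi\in\Ac}\wt J_\theta(X^\pi(T))$ and an optimal strategy, whose wealth process is denoted by $\wt X^*$.
\end{problem}

We use the known representations (see \citealp{mmrt,cerny})
\begin{align}
\label{eq:rep}
\begin{aligned}
\wt J_\theta(X)&=\max_{\beta\in\Rb}\Big\{\beta-\frac\theta2\Eb\big[(\beta-X)^2\big]\Big\}-\frac1{2\theta},\\
J_\theta(X)&=\max_{\beta\in\Rb}\Big\{\beta-\frac\theta2\Eb\big[((\beta-X)^+)^2\big]\Big\}-\frac1{2\theta},
\end{aligned}
\end{align}
whose maximizers solve $\Eb[\beta-X]=1/\theta$ and $\Eb[(\beta-X)^+]=1/\theta$, respectively. The second follows from $\Lambda(X-\beta)+\Lambda^2/(2\theta)\ge-\frac\theta2((\beta-X)^+)^2$ for $\Lambda\ge0$, with equality at $\Lambda=\theta(\beta-X)^+$.

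If $0\in\Pi$, then \eqref{eq:rep} gives $V=\wt V$ by the familiar stopping argument. Indeed, levels $\beta<x_0\ee^{rT}$ are beaten by holding no stock, and for any other level one may stop trading when $\ee^{r(T-t)}X^\pi(t)$ reaches $\beta$. \emph{From now on, we assume $0\notin\Pi$.} Problem \ref{prob:MV} will be seen to have a unique solution. We define the \emph{gap} and the \emph{loss} by
\[
\Gamma:=V-\wt V,\qquad \Delta:=V-J_\theta(\wt X^*(T)),\qquad\text{so that}\quad 0\le\Delta\le\Gamma .
\]

Put $K:=\sigma^\top\Pi$, which is closed and convex, and $\xi:=\sigma^\top\Sigma^{-1}B$. For $z\in\Rb$, let
\[
p(z):=\Proj_K[z\xi],\qquad a(z):=|p(z)|,\qquad m(z):=\xi^\top p(z),\qquad f(z):=\frac z{a(z)} .
\]
The smallest permitted volatility is $\eps:=a(0)>0$. Finally, set $D(z):=\int_0^z\dd s/a(s)$ and define $\delta\ge0$ by
\begin{align}
\label{eq:delta}
\delta^2:=\inf\Big\{\int_0^T\Big(\frac{z'(t)-rz(t)}{a(z(t))}\Big)^2\dd t:\ z(0)=\frac{\ee^{-rT}}\theta,\ z(T)=0\Big\},
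\end{align}
where $z(\cdot)$ ranges over nonnegative absolutely continuous paths. If $r=0$, the Cauchy--Schwarz inequality gives $\delta=D(1/\theta)/\sqrt T$.

\section{Main Results}
\label{sec:main}

Fix $A\ge1$ with $|\xi|\sqrt T\le A$ and $|r|T\le A$. Measuring time in units of $T$ and money in units of $\eps\sqrt T$ replaces $(r,\xi,K,\theta)$ by $(rT,\sqrt T\xi,K/\eps,\theta\eps\sqrt T)$. It divides $\Gamma$ and $\Delta$ by $\eps\sqrt T$ and leaves $\delta$ unchanged. We therefore take
\[
T=\eps=1
\]
in Sections \ref{sub:MV} and \ref{sub:hit} and in the proofs of the two theorems. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$. Those without a subscript may change from line to line.

\subsection{Structure of the Constrained MV Solution}
\label{sub:MV}

The first lemma is a variant of a standard fact about projected gradients (cf.\ \citealp{cm}).

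\begin{lemma}
\label{lem:a}
The function $a$ is $|\xi|$-Lipschitz and $a\ge a(0)$. For each $z\in\Rb$, the map $\lambda\mapsto a(\lambda z)$ is nondecreasing on $(0,\infty)$, and $\lambda\mapsto a(\lambda z)/\lambda$ is nonincreasing. In particular, $za'/a$ and $zf'/f$ lie in $[0,1]$ for a.e.\ $z>0$.
\end{lemma}

\begin{proof}
Projections are $1$-Lipschitz, and $p(0)$ is the shortest vector in $K$. Let $0<\lambda_1<\lambda_2$ and $p_i=p(\lambda_iz)$. We have $(\lambda_iz\xi-p_i)^\top(p_j-p_i)\le0$ for $\{i,j\}=\{1,2\}$. Dividing by $\lambda_i$, adding, and using $p_1^\top p_2\le|p_1||p_2|$, we obtain
\[
\Big(\frac{|p_2|}{\lambda_2}-\frac{|p_1|}{\lambda_1}\Big)\big(|p_2|-|p_1|\big)\le0 .
\]
Both factors would be negative if $|p_2|<|p_1|$, and both would be positive if $|p_2|/\lambda_2>|p_1|/\lambda_1$.
\end{proof}

Let $h(t):=\ee^{r(1-t)}$ and $G^u(t):=\int_0^tu^\top(\dd W+\xi\,\dd s)$. With $u=h\sigma^\top\pi$, we have $X^\pi(1)=x_0\ee^r+G^u(1)$. As in \cite{zl}, we embed Problem \ref{prob:MV} in a family of quadratic problems.\footnote{For existence and duality under convex constraints in more general markets, see \cite{lh} and \cite{cs}.} For $t<1$, let $\Uc_t$ be the set of square-integrable controls that vanish before $t$, are progressively measurable for the increments of $W$ after $t$, and satisfy $u(s)\in h(s)K$ on $[t,1]$.

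For $y\in\Rb$ and any square-integrable control $u$, It\^o's formula for $\ee^{2A^2s}(y-G^u(s))^2$ gives
\begin{align}
\label{eq:coer}
\Eb\big[(y-G^u(1))^2\big]\ge c_0\Big(y^2+\frac12\Eb\int_0^1|u|^2\dd s\Big),\qquad c_0:=\ee^{-2A^2}.
\end{align}
Hence $\{G^u(1):u\in\Uc_t\}$ is a closed convex subset of $L^2$, and the left side of \eqref{eq:coer} has a unique minimizer in $\Uc_t$. Write $Y^{t,y}$ for the resulting residual $y-G^u(1)$, and put
\[
N(t,y):=\|Y^{t,y}\|_{L^2},\qquad \varphi(t,y):=\Eb[Y^{t,y}].
\]

\begin{lemma}
\label{lem:phi}
Let $t<1$. The functions $N$ and $\varphi$ are $1$-Lipschitz in $y$, with $N>0$, $\varphi=\partial_y(N^2/2)$, and
\begin{align}
\label{eq:slope}
\max\{c_0,\varphi^2/N^2\}\le\partial_y\varphi\le1\qquad\text{for a.e. }y.
\end{align}
If $y<y'$, then $Y^{t,y}\le Y^{t,y'}$ a.s.
\end{lemma}

\begin{proof}
$N(t,y)$ is the distance in $L^2$ from the constant $y$ to a closed convex set. It is thus convex and $1$-Lipschitz in $y$, and $\partial_y(N^2/2)=\varphi$. It is positive by \eqref{eq:coer}, since $0\notin K$. The residual map of a projection is firmly nonexpansive. Together with \eqref{eq:coer}, this yields
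\[
c_0(y-y')^2\le\|Y^{t,y}-Y^{t,y'}\|^2_{L^2}\le(y-y')\big(\varphi(t,y)-\varphi(t,y')\big)\le(y-y')^2 .
\]
In particular, $\partial_yN=\varphi/N$ is locally Lipschitz. By convexity, $\partial_y\varphi=(\partial_yN)^2+N\partial_y^2N\ge\varphi^2/N^2$ a.e.

For the last claim, exchange the two optimal controls from the first time that their state processes meet. The sum of the two costs is unchanged, so both new controls are optimal. By uniqueness, $Y^{t,y}=Y^{t,y'}$ on the event that the processes meet. Off this event, their order is preserved.
\end{proof}

By \eqref{eq:rep}, Problem \ref{prob:MV} amounts to maximizing $y-\theta N(0,y)^2/2$. Its unique solution is therefore the minimizer $u^*\in\Uc_0$ for the unique $y^*$ with $\varphi(0,y^*)=1/\theta$. Define
\[
\beta^*:=x_0\ee^r+y^*,\qquad Y(t):=y^*-G^{u^*}(t),\qquad Z(t):=\Eb[Y(1)\mid\Fc_t],\qquad \bar Z(t):=Z(t)/h(t).
\]
Then $Z(0)=1/\theta$, and $Z(1)=\beta^*-\wt X^*(1)$ is the shortfall from the bliss point. The projection inequality reads
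\begin{align}
\label{eq:foc}
\Eb\big[Z(1)\,G^{u-u^*}(1)\big]\le0,\qquad u\in\Uc_0 .
\end{align}

\begin{lemma}
\label{lem:feedback}
There is a progressively measurable process $\gamma$ such that $\dd Z=-\gamma\,u^{*\top}\dd W$ and, $\dd t\otimes\dd\Pb$-a.e.,
\begin{align}
\label{eq:gamma}
\max\Big\{c_0,\frac{Z(t)^2}{\Eb[Z(1)^2\mid\Fc_t]}\Big\}\le\gamma(t)\le1,\qquad u^*(t)=h(t)\,p\Big(\frac{\bar Z(t)}{\gamma(t)}\Big).
\end{align}
If $F:\Rb\to\Rb$ is nondecreasing and $1$-Lipschitz, then $Z_F(t):=\Eb[F(Z(1))\mid\Fc_t]$ satisfies $\dd Z_F=-\gamma_F\,u^{*\top}\dd W$ with $0\le\gamma_F\le\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: dynamic programming.} Given the path of $W$ up to $t$, the continuation of $u^*$ a.s.\ belongs to $\Uc_t$. Thus $\Eb[Y(1)^2\mid\Fc_t]\ge N(t,Y(t))^2$. Conversely, approximate $Y(t)$ uniformly by countably valued variables and continue after $t$ with the corresponding minimizers. These controls are square-integrable by \eqref{eq:coer}, and the optimality of $u^*$ gives $\Eb[Y(1)^2]\le\Eb[N(t,Y(t))^2]$. The continuation of $u^*$ is therefore a.s.\ the minimizer for $(t,Y(t))$. It follows that
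\[
Z(t)=\varphi(t,Y(t)),\qquad \Eb[Z(1)^2\mid\Fc_t]=N(t,Y(t))^2,\qquad Z_F(t)=\varphi_F(t,Y(t)),
\]
where $\varphi_F(t,y):=\Eb[F(Y^{t,y})]$. By the last claim of Lemma \ref{lem:phi},
\begin{align}
\label{eq:phiF}
0\le\varphi_F(t,y')-\varphi_F(t,y)\le\varphi(t,y')-\varphi(t,y),\qquad y<y'.
\end{align}

\emph{Step 2: the integrands.} Write $\dd Z=-\zeta^\top\dd W$ and $\dd Z_F=-\zeta_F^\top\dd W$. Almost every $t<1$ is a mean-square Lebesgue point of the $L^2(\Pb)$-valued maps $u^*$, $\zeta$, and $\zeta_F$. Fix such a $t$. On an enlarged space, let $W'$ be a Brownian motion that agrees with $W$ up to $t$ and continues independently. In this step, primes denote processes computed from $W'$. The vector $U_s:=(W-W')(t+s)/\sqrt{2s}$ is standard normal and independent of $\Fc_t$. As $s\downarrow0$, we have in $L^2$
\begin{align}
\label{eq:copies}
\frac{(Y'-Y)(t+s)}{\sqrt{2s}}=u^*(t)^\top U_s+o(1),\qquad
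\frac{(Z'-Z)(t+s)}{\sqrt{2s}}=\zeta(t)^\top U_s+o(1).
\end{align}
The second left side equals the first times a difference quotient of $\varphi(t+s,\cdot)$. Put $e_s:=|(Y'-Y)(t+s)|$. By Lemma \ref{lem:phi}, this quotient is at most $1$ and at least
\[
\max\Big\{c_0,\Big(\frac{(|Z(t+s)|-e_s)^+}{N(t+s,Y(t+s))+e_s}\Big)^2\Big\}.
\]
This bound converges in probability to the maximum in \eqref{eq:gamma}, which we call $\gamma_0(t)$. Hence the distance from $\zeta(t)^\top U_s$ to the segment $[\gamma_0(t),1]\,u^*(t)^\top U_s$ tends to zero in probability. Its law does not depend on $s$, so it is zero a.s. By Fubini's theorem and continuity, almost surely,
\[
\zeta(t)^\top v\in[\gamma_0(t),1]\,u^*(t)^\top v\qquad\text{for all }v\in\Rb^d .
\]
Taking $v\perp u^*(t)$ and then $v=u^*(t)\ne0$ shows that $\zeta=\gamma u^*$ with $\gamma_0\le\gamma\le1$. The same argument with \eqref{eq:phiF} gives $\zeta_F(t)^\top v\in[0,1]\,\zeta(t)^\top v$ for all $v$, which proves the claim about $\gamma_F$.

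\emph{Step 3: the feedback form.} For any square-integrable control $v$, the product rule gives
\begin{align}
\label{eq:product}
\Eb[Z_F(1)G^v(1)]=\Eb\int_0^1v^\top(Z_F\,\xi-\gamma_Fu^*)\,\dd t .
\end{align}
Let $u:=\Proj_{hK}[Z\xi/\gamma]=h\,p(\bar Z/\gamma)$. Then $u\in\Uc_0$ and $(u-u^*)^\top(Z\xi-\gamma u^*)\ge\gamma|u-u^*|^2$. Now \eqref{eq:foc} and \eqref{eq:product}, with $F(z)=z$, force $u=u^*$.
\end{proof}

By Lemmas \ref{lem:a} and \ref{lem:feedback}, the process $\bar Z$ and its volatility $\varsigma:=\gamma\,a(\bar Z/\gamma)$ satisfy
\begin{align}
\label{eq:dZ}
\dd\bar Z=r\bar Z\,\dd t-\gamma\,p(\bar Z/\gamma)^\top\dd W,\qquad c_0\le\varsigma\le a(\bar Z).
\end{align}
We record three consequences. Let $\nu\le1$ be a stopping time. For $t\ge\nu$, the volatility $h\varsigma$ of $Z$ is at most $Ca(\bar Z(\nu))+A|Z(t)-Z(\nu)|$, by Lemma \ref{lem:a}. Gronwall's inequality yields
\begin{align}
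\label{eq:var}
\Eb\big[(Z(1)-Z(\nu))^2\mid\Fc_\nu\big]\le C(1-\nu)\,a(\bar Z(\nu))^2 .
\end{align}
Inserting this in \eqref{eq:gamma}, we obtain
\begin{align}
\label{eq:gamma2}
1\le\frac1{\gamma(t)}\le\min\Big\{\frac1{c_0},\ 1+\frac{C(1-t)}{f(\bar Z(t))^2}\Big\}.
\end{align}
Finally, $h\varsigma\ge c_1:=c_0\ee^{-A}$. Let $U$ be a standard normal variable, and let $F\ge0$ be convex with at most quadratic growth. If $\nu\le t\le1$, then
\begin{align}
\label{eq:convex}
\Eb[F(Z(t))\mid\Fc_\nu]\ge\Eb\big[F(z+c_1\sqrt s\,U)\big]\Big|_{z=Z(\nu),\ s=t-\nu}.
\end{align}
This is a simple case of the comparison in \cite{hajek}. To prove it, stop $Z$ when its quadratic variation since $\nu$ reaches $c_1^2(t-\nu)$, which happens by time $t$. The stopped value is conditionally normal by the Dambis--Dubins--Schwarz theorem, and Jensen's inequality applies.

The upper bound on $\varsigma$ in \eqref{eq:dZ} is the one that appears in $\delta$. A lower bound of the form $c\,a(\bar Z)$ would lose a constant factor in the exponent, so we need a finer one. By \eqref{eq:gamma2}, there is $C_0$ such that $1/\gamma\le\rho(\bar Z)$ whenever $\bar Z\ge0$, where
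\[
\rho(z):=1+C_0\min\{1,f(z)^{-2}\},\qquad z\ge0 .
\]
Put $b(z):=a(z\rho(z))/\rho(z)$. Lemma \ref{lem:a} shows that
\begin{align}
\label{eq:sandwich}
a/\rho\le b\le a,\qquad\text{and}\qquad b(\bar Z)\le\varsigma\le a(\bar Z)\quad\text{whenever }\bar Z\ge0 .
\end{align}

\begin{lemma}
\label{lem:b}
The function $b$ is $C$-Lipschitz on $[0,\infty)$, and $\displaystyle\int_0^\infty\Big(\frac1{b}-\frac1{a}\Big)\dd z\le C$.
\end{lemma}

\begin{proof}
The function $f$ is nondecreasing. On the interval $\{f\le1\}$, $\rho$ is constant and $|b'|\le A$. On $\{f>1\}$, Lemma \ref{lem:a} gives $|z\rho'|\le2C_0$, and $b\le a<z$. So $b'=a'(z\rho)(1+z\rho'/\rho)-b\rho'/\rho$ is bounded there as well.

Since $z/b(z)=f(z\rho(z))$, Tonelli's theorem gives
\[
\int_0^\infty\Big(\frac1b-\frac1a\Big)\dd z=\int_0^\infty\frac{f(z\rho(z))-f(z)}z\,\dd z
=\int_0^\infty f'(s)\int_{\{z:\ z\le s\le z\rho(z)\}}\frac{\dd z}z\,\dd s .
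\]
In the inner integral, $f(s)\le(s/z)f(z)\le(1+C_0)f(z)$, and hence
\[
1\le s/z\le\rho(z)\le1+C\min\{1,f(s)^{-2}\}.
\]
The inner integral is thus at most $C\min\{1,f(s)^{-2}\}$. Substituting $v=f(s)$ bounds the whole expression by $C\int_0^\infty\min\{1,v^{-2}\}\,\dd v=2C$.
\end{proof}

\subsection{The Probability of Reaching the Bliss Point}
\label{sub:hit}

Let $\tau:=\inf\{t\le1:Z(t)=0\}$, with $\inf\emptyset=\infty$. This is the first time at which expected terminal wealth reaches the bliss point. The next lemma bounds the gap using the MV solution alone. The device of stopping a signed density at its first zero goes back to \cite{dsch}.

\begin{lemma}
\label{lem:reduce}
We have $\frac\theta2\Eb[(Z(1)^-)^2]\le\Gamma\le\frac\theta2\Eb[Z(1)^2\one_{\{\tau\le1\}}]$. Consequently,
\begin{align}
\label{eq:reduce}
c\,\Eb[(1-\tau)^+]\le\Gamma/\theta\le C\,\Pb(\tau\le1).
\end{align}
\end{lemma}

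\begin{proof}
Recall that $\wt V=\beta^*-\frac\theta2\Eb[Z(1)^2]-\frac1{2\theta}$. Choosing $\beta=\beta^*$ in the formula \eqref{eq:rep} for $J_\theta(\wt X^*(1))$ gives the lower bound.

For the upper bound, let $\nu=\tau\wedge1$ and $\Lambda:=\theta Z(\nu)=\theta Z(1)\one_{\{\tau>1\}}$. Then $\Lambda\ge0$ and $\Eb[\Lambda]=1$. Given $u\in\Uc_0$, apply \eqref{eq:foc} to the control that equals $u$ until $\nu$ and $u^*$ afterwards. Since $\Lambda$ vanishes on $\{\nu<1\}$,
\[
0\ge\theta\,\Eb\big[Z(1)G^{u-u^*}(\nu)\big]=\Eb\big[\Lambda G^{u-u^*}(\nu)\big]=\Eb\big[\Lambda G^{u-u^*}(1)\big].
\]
Using this $\Lambda$ in \eqref{eq:MMV} therefore gives
\[
V\le\Eb[\Lambda\wt X^*(1)]+\frac{\Eb[\Lambda^2]-1}{2\theta}=\beta^*-\frac\theta2\Eb\big[Z(1)^2\one_{\{\tau>1\}}\big]-\frac1{2\theta},
\]
which is the upper bound. Finally, \eqref{eq:reduce} follows from \eqref{eq:convex} with $F(z)=(z^-)^2$, and from \eqref{eq:var} with $a(0)=1$.
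\end{proof}

We use two facts about a scalar Brownian motion $\bar W$ on $[0,1]$. Let $H$ be the space of absolutely continuous paths $k$ with $k(0)=0$ and $\|k'\|_2<\infty$, and let $S$ be a closed set of continuous paths.
\begin{itemize}
\item If $\Pb(\bar W\in S)\ge1/2$ and $\lambda\ge0$, then $\bar W$ lies outside $S+\{k\in H:\|k'\|_2\le\lambda\}$ with probability at most $\ee^{-\lambda^2/2}$ \citep{borell}.
\item If $S=-S$ and $k\in H$, then $\Pb(\bar W-k\in S)\ge\ee^{-\|k'\|_2^2/2}\,\Pb(\bar W\in S)$, by the Cameron--Martin formula and symmetry.
\end{itemize}
We apply them to $S=\{w:\|w\|_\infty\le2\}$, which has probability at least $3/4$ by Doob's inequality.

\begin{lemma}
\label{lem:hit}
With $\eta:=1/(2+\delta)$, we have
\[
\ee^{-\delta^2/2-C(1+\delta)}\le\Pb(\tau\le1-\eta)\le\Pb(\tau\le1)\le\ee^{-\delta^2/2+C(1+\delta)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a change of scale and time.} Since $1\le a(z)\le1+Az$, the map $D$ is a bijection of $[0,\infty)$. Define $g(\ell):=rf(D^{-1}(\ell^+))$. Then $g(0)=0$, and $g$ is $A$-Lipschitz because $f'a=1-za'/a\in[0,1]$. With $\ell_0:=D(\ee^{-r}/\theta)$, the substitution $\psi=D(z)$ in \eqref{eq:delta} gives
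\begin{align}
\label{eq:delta2}
\delta=\inf\big\{\|g(\psi)-\psi'\|_2:\ \psi(0)=\ell_0,\ \psi(1)=0\big\}.
\end{align}
Paths of either sign may be allowed here, since stopping a path at its first zero does not increase its cost. For a continuous path $w$, let $\Psi[w]$ solve
\[
\Psi[w](t)=\ell_0+\int_0^tg(\Psi[w](s))\,\dd s-w(t),\qquad t\le1 .
\]

Let $\bar a$ be either $a$ or $b$, and put $\ell(t):=\int_0^{\bar Z(t)}\dd z/\bar a(z)$ for $t\le\tau\wedge1$. By Lemma \ref{lem:b}, $|\ell-D(\bar Z)|\le C$ and $1/\bar a$ is Lipschitz. The It\^o--Tanaka formula and \eqref{eq:dZ} give
\[
\dd\ell=\big(g(\ell)+e\big)\,\dd\langle M\rangle-\dd M,\qquad \dd\langle M\rangle=\big(\varsigma/\bar a(\bar Z)\big)^2\dd t,
\]
for a continuous martingale $M$ starting at zero, where
\[
e=rf(\bar Z)\Big(\frac{a(\bar Z)\bar a(\bar Z)}{\varsigma^2}-1\Big)+\big(g(D(\bar Z))-g(\ell)\big)-\frac{\bar a'(\bar Z)}2 .
\]
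By \eqref{eq:sandwich}, the fraction in the first term lies in $[\rho^{-1},\rho^2]$. That term is thus at most $Cf\min\{1,f^{-2}\}\le C$ in absolute value. The other two terms are also bounded, so $|e|\le C$.

Write $M=\bar W\circ\langle M\rangle$ for a Brownian motion $\bar W$ on an enlarged space. By Gronwall's inequality in the clock $\langle M\rangle$, there is $C_1$ such that, for every $k\in H$ with $\|\bar W-k\|_\infty\le2$,
\begin{align}
\label{eq:track}
\big|\ell(t)-\Psi[k](\langle M\rangle_t)\big|\le C_1\qquad\text{whenever }t\le\tau\wedge1\text{ and }\langle M\rangle_t\le1 .
\end{align}

\emph{Step 2: the upper bound.} Take $\bar a=a$, so that $\langle M\rangle_t\le t$. Suppose that $\tau\le1$ and $\|\bar W-k\|_\infty\le2$ for some $k\in H$. By \eqref{eq:track}, there is a first time $t_0\le1$ with $\Psi[k](t_0)\le C_1$. Put $l:=\Psi[k](t_0)\in(0,C_1]$. The path $\psi(t):=\Psi[k](t\wedge t_0)-lt$ is feasible in \eqref{eq:delta2}, and
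\[
\big|g(\psi)-\psi'-k'\one_{[0,t_0]}\big|\le(1+A)C_1 .
\]
Thus $\|k'\|_2>\lambda:=\delta-(1+A)C_1-1$. If $\lambda\ge0$, Borell's inequality gives $\Pb(\tau\le1)\le\ee^{-\lambda^2/2}$. If $\lambda<0$, then $\delta\le C$ and the claimed bound is trivial.

\emph{Step 3: the lower bound.} Take $\bar a=b$, so that $\langle M\rangle_t\ge t$ for $t\le\tau\wedge1$. Choose a feasible $\psi$ in \eqref{eq:delta2} such that $v:=g(\psi)-\psi'$ has $\|v\|_2\le\delta+1$. Gronwall's inequality, run backwards from $\psi(1)=0$, gives
\begin{align}
\label{eq:psi}
\ell_0\le\|\psi\|_\infty\le\ee^A(\delta+1).
\end{align}
Let $t_1:=1-\eta$ and $\hat\psi(t):=\psi(t/t_1)-C_1t/t_1$ for $t\le t_1$. Define $k\in H$ by $k'=(g(\hat\psi)-\hat\psi')\one_{[0,t_1]}$. Then $\Psi[k](t_1)=\hat\psi(t_1)=-C_1$. On $[0,t_1]$,
\[
\Big|k'(t)-\frac{v(t/t_1)}{t_1}\Big|\le AC_1+\frac{\eta A\|\psi\|_\infty+C_1}{t_1}\le C,
\]
and so $\|k'\|_2\le(\delta+1)/\sqrt{t_1}+C\le\delta+C$.

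If $\tau>t_1$, then $\langle M\rangle_t=t_1$ at some time $t\le t_1$, and $\ell(t)>0$ at that time. By \eqref{eq:track}, this is incompatible with $\|\bar W-k\|_\infty\le2$. Hence
\[
\Pb(\tau\le t_1)\ge\Pb(\|\bar W-k\|_\infty\le2)\ge\tfrac34\,\ee^{-(\delta+C)^2/2}. \qedhere
\]
\end{proof}

\subsection{Comparison Results}
\label{sub:com}

We state the results in the original units.

\subsubsection{The Optimal Values}

\begin{theorem}
\label{thm:gap}
For every $A\ge1$, there is a constant $C$ with the following property. In every market of Section \ref{sec:model} with $|\xi|\sqrt T\le A$ and $|r|T\le A$, for every nonempty closed convex set $\Pi$ with $0\notin\Pi$, and for every $\theta>0$,
\[
\theta\eps^2T\,\ee^{-\delta^2/2-C(1+\delta)}\ \le\ V-\wt V\ \le\ \theta\eps^2T\,\ee^{-\delta^2/2+C(1+\delta)},
\]
where $\delta$ is given by \eqref{eq:delta}.
\end{theorem}

\begin{proof}
Normalize $T=\eps=1$. By \eqref{eq:reduce}, $c\,\eta\,\Pb(\tau\le1-\eta)\le\Gamma/\theta\le C\,\Pb(\tau\le1)$. Apply Lemma \ref{lem:hit} and note that $\eta\ge\ee^{-(1+\delta)}$.
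\end{proof}

\subsubsection{The Loss from Using the MV Strategy}

A gap between the values need not make the MV strategy suboptimal for an MMV investor. For example, $\Delta=0$ when $\Pi$ is a single point. We impose the following condition:
\begin{align}
\label{eq:ND}
m'\ \text{is a.e.\ bounded below by a positive constant on some nonempty open interval.}
\end{align}

Condition \eqref{eq:ND} holds whenever $\Pi$ is semialgebraic (for instance, a polyhedron or an ellipsoid) and $B^\top\pi$ is not constant on $\Pi$. Indeed, $|p(z')-p(z)|^2\le(z'-z)(m(z')-m(z))$, so $m$ is nondecreasing. If $m$ were constant, $p$ would be constant too. The inequality $(z\xi-p)^\top(u-p)\le0$, valid for all $z\in\Rb$ and $u\in K$, would then make $\xi^\top\sigma^\top\pi=B^\top\pi$ constant on $\Pi$. Thus $m$ is not constant. It is also continuous and semialgebraic, hence piecewise $C^1$, and \eqref{eq:ND} follows.

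\begin{theorem}
\label{thm:loss}
Fix the market and a nonempty closed convex set $\Pi$ with $0\notin\Pi$ that satisfies \eqref{eq:ND}. As $\theta\downarrow0$, we have $\delta\to\infty$ and
\[
\log\Delta=-\delta^2/2+O(\delta).
\]
In particular, $\log\Delta/\log\Gamma\to1$.
\end{theorem}

\begin{proof}
Normalize $T=\eps=1$. In this proof, constants may depend on the market and on $\Pi$, and $\theta$ is sufficiently small. By \eqref{eq:psi} and $a(z)\le1+Az$, we have $\log(1/\theta)\le C\delta$. The upper bound now follows from $\Delta\le\Gamma$ and Theorem \ref{thm:gap}. For the lower bound, we improve $u^*$ on a rare event close to the terminal time.

\emph{Step 1: the event.} Choose a bounded interval $I$ as in \eqref{eq:ND} whose closure avoids zero, and a compact subinterval $I_0\subset I$ of positive length. Put $t_1=1-\eta$, $t_2=1-\eta/2$, and
\[
E:=\{(t,\omega):\ t_1\le t\le t_2,\ Z(t)\in I_0\}.
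\]
By \eqref{eq:var} at $\tau\wedge1$ and Chebyshev's inequality, there is $C_2$ with $\Pb(|Z(t_1)|\le C_2)\ge\frac12\Pb(\tau\le t_1)$. Take a convex $F\ge0$ with $F''=\one_{I_0}$. On $\{|Z(t_1)|\le C_2\}$, the It\^o--Tanaka formula and \eqref{eq:convex} give
\[
\Eb\Big[\int_{t_1}^{t_2}\one_{I_0}(Z)\,h^2\varsigma^2\,\dd t\ \Big|\ \Fc_{t_1}\Big]
\ge\inf_{|z|\le C_2}\int_0^{c_1^2\eta/2}\Pb(z+\sqrt s\,U\in I_0)\,\dd s\ge\ee^{-C\delta}.
\]
Since $h\varsigma\le C$ on $E$, Lemma \ref{lem:hit} shows that the $\dd t\otimes\dd\Pb$-measure of $E$ satisfies
\begin{align}
\label{eq:E}
|E|\ge\ee^{-\delta^2/2-C\delta}.
\end{align}
On $E$, we have $h=1+O(\eta)$ and, by \eqref{eq:gamma2}, $\gamma=1+O(\eta)$. Hence $R:=\bar Z/\gamma=Z+O(\eta)$, and $[R,R+\eta]\subset I$ on $E$.

\emph{Step 2: the MMV marginal utility.} Let $q\ge0$ solve $\Eb[(Z(1)-q)^+]=1/\theta=\Eb[Z(1)]$. Then $\beta^*-q$ attains the maximum in the formula \eqref{eq:rep} for $J_\theta(\wt X^*(1))$. By \eqref{eq:var},
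\[
\Eb[Z(1)^+\wedge q]=\Eb[Z(1)^-]\le C\,\Pb(\tau\le1),\qquad \Eb[Z(1)^2]\le C/\theta^2 .
\]
The second bound and the Paley--Zygmund inequality give $\Pb(Z(1)\ge1)\ge c$. The first bound then gives $q\le\ee^{-\delta^2/2+C\delta}<1$.

Now apply Lemma \ref{lem:feedback} with $F(z)=(z-q)^+$. We have
\[
Z_F(t)\ge\Eb[(Z(1)-1)^+\mid\Fc_t],\qquad Z_F(t)-Z(t)\ge\Eb[Z(1)^-\mid\Fc_t]-q .
\]
On $E$, the process $Z$ is bounded and $1-t\ge\eta/2$. By \eqref{eq:convex}, both conditional expectations are at least $\ee^{-C\delta}$ there, which is much larger than $q$. Consequently, for a suitable $C_3$,
\begin{align}
\label{eq:margin}
Z_F-Z^+\ge w:=\ee^{-C_3\delta}\qquad\text{on }E .
\end{align}

\emph{Step 3: the improvement.} For $0<\lambda\le\eta$, put $p_0=p(R)$, $p_1=p(R+\lambda)$, and $v:=h(p_1-p_0)\one_E$. Then $u^*+v\in\Uc_0$ and $|v|\le C\lambda\one_E$. The projection inequality for $p_1$ gives
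\[
p_0^\top(p_1-p_0)\le p_1^\top(p_1-p_0)\le(R+\lambda)\big(m(R+\lambda)-m(R)\big).
\]
Moreover, $u^*=hp_0$ and $\gamma_FhR=(\gamma_F/\gamma)Z\le Z^+$. If $\lambda\le\ee^{-A}w/2$, then \eqref{eq:ND} and \eqref{eq:margin} show that, on $E$,
\[
v^\top(Z_F\,\xi-\gamma_Fu^*)\ge h\big(m(R+\lambda)-m(R)\big)\big(Z_F-Z^+-h\lambda\big)\ge c\lambda w .
\]
Use $\beta=\beta^*-q$ in \eqref{eq:rep}, together with $((x-y)^+)^2\le(x^+)^2-2x^+y+y^2$ and \eqref{eq:product}. This yields
\begin{align*}
\Delta&\ge J_\theta\big(\wt X^*(1)+G^v(1)\big)-J_\theta\big(\wt X^*(1)\big)\\
&\ge\theta\,\Eb[Z_F(1)G^v(1)]-\frac\theta2\Eb[G^v(1)^2]\ \ge\ \theta\,(c\lambda w-C\lambda^2)\,|E| .
\end{align*}
Taking $\lambda$ to be a small constant multiple of $w$ gives $\Delta\ge c\,\theta w^2|E|$, and \eqref{eq:E} completes the proof.
\end{proof}

\subsubsection{Rates and Further Discussions}

Let $K_\infty$ be the recession cone of $K$, and put $\xi_\infty:=\Proj_{K_\infty}[\xi]$. This is the vector that \cite{sz} associate with the cone $K_\infty$.

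\begin{corollary}
\label{cor:rates}
Fix the market and a nonempty closed convex set $\Pi$ with $0\notin\Pi$, and let $\theta\downarrow0$.
\begin{enumerate}
\item[(1)] If $\xi_\infty\ne0$, then
\[
\log\Gamma\sim-\frac{\log^2\theta}{2|\xi_\infty|^2T}.
\]
\item[(2)] If $B^\top\pi$ attains its maximum on $\Pi$, and $a_\infty$ is the least value of $|\sigma^\top\pi|$ among the maximizers, then
\[
\log\Gamma\sim-\frac{1}{2\theta^2a_\infty^2\int_0^T\ee^{2rt}\dd t}.
\]
\end{enumerate}
Every polyhedron falls under (1) or (2). In contrast:
\begin{enumerate}
\item[(3)] If $n=d=2$, $r=0$, and $\xi\ne0$, then for each $\alpha\in(0,2)$ there is a closed convex set $\Pi$, excluding zero and satisfying \eqref{eq:ND}, for which
\[
\log\Gamma\sim-\frac{2|\xi|^{\alpha-2}}{\alpha^2T}\,\theta^{-\alpha}.
\]
\end{enumerate}
Under \eqref{eq:ND}, each formula also holds for $\log\Delta$.
\end{corollary}

\begin{proof}
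Since $\log(1/\theta)=O(\delta)$, Theorem \ref{thm:gap} gives $\log\Gamma\sim-\delta^2/2$. In view of Theorem \ref{thm:loss}, it remains to compute $\delta$.

(1) As $z\to\infty$, the vector $p(z)/z$ stays bounded, and each of its limit points $v$ lies in $K_\infty$. Test the projection inequality for $p(z)$ with $p(z)+k$, where $k\in K_\infty$, and with $p(0)$. In the limit, $(\xi-v)^\top k\le0$ and $(\xi-v)^\top v\ge0$, so $v=\xi_\infty$. Thus $a(z)/z$ decreases to $|\xi_\infty|$, and $f\le1/|\xi_\infty|$. The triangle inequality in \eqref{eq:delta} now gives
\begin{align}
\label{eq:bounded}
\Big|\delta-\frac{D(\ee^{-rT}/\theta)}{\sqrt T}\Big|\le|r|\sqrt T\,\sup_{z>0}f(z)<\infty .
\end{align}
Since $D(z)\sim(\log z)/|\xi_\infty|$, the claim follows.

(2) If $\bar u$ maximizes $\xi^\top u$ on $K$, then $|p(z)-z\xi|\le|\bar u-z\xi|$ reads $a(z)^2+2z(\xi^\top\bar u-m(z))\le|\bar u|^2$. Hence $a\le a_\infty$ on $[0,\infty)$, and every limit point of $p(z)$ as $z\to\infty$ is a maximizer. So $a(z)\uparrow a_\infty$. Let $h(t)=\ee^{r(T-t)}$ and $Q=\int_0^Th^2\dd t$. In terms of $y=hz$, the cost in \eqref{eq:delta} is $\int_0^T(y')^2/(h\,a(y/h))^2\,\dd t$, with $y(0)=1/\theta$ and $y(T)=0$. It is at least $1/(\theta^2a_\infty^2Q)$ by the Cauchy--Schwarz inequality. The path $y(t)=(\theta Q)^{-1}\int_t^Th^2\dd s$ attains this bound asymptotically, by dominated convergence.

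If $\xi_\infty=0$, then $\xi^\top k\le0$ on $K_\infty$. On a polyhedron, this implies that $\xi^\top u$ attains its maximum.

(3) Choose orthonormal coordinates with $\xi=(|\xi|,0)$. Put $\kappa=\alpha/(2-\alpha)$ and $\chi(s)=\int_1^sv^{-\kappa}\dd v$, and let
\[
K=\{(u_1,u_2):\ u_2\ge1,\ u_1\le\chi(u_2)\},\qquad \Pi=(\sigma^\top)^{-1}K .
\]
For large $z$, let $s>1$ solve $|\xi|z=\chi(s)+s^{1+\kappa}$. Then $z\xi-(\chi(s),s)=s^{1+\kappa}(1,-\chi'(s))$ is an outer normal to $K$, so $p(z)=(\chi(s),s)$. The function $m(z)=|\xi|\chi(s)$ is smooth with positive derivative, which gives \eqref{eq:ND}. Since $\chi(s)=o(s)$, we have $a(z)\sim(|\xi|z)^{1-\alpha/2}$, and therefore $D(1/\theta)\sim(2/\alpha)|\xi|^{\alpha/2-1}\theta^{-\alpha/2}$.
\end{proof}

Because Theorem \ref{thm:gap} is uniform in $\Pi$, it also applies to constraints that approach a cone.

\begin{example}
Let $n=d=1$, $\sigma>0$, and $B>0$, and replace the no-shorting cone by $\Pi=[\eps/\sigma,\infty)$. Then $a(z)=\max\{\eps,\xi z\}$ for $z\ge0$, and $D(z)=(1+\log(\xi z/\eps))/\xi$ for $z\ge\eps/\xi$. For fixed $\theta$ and $\eps\downarrow0$, Theorem \ref{thm:gap} and \eqref{eq:bounded} give
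\[
\log\Gamma=-\frac{\log^2\eps}{2\xi^2T}+O(|\log\eps|).
\]
Any positive minimum holding separates the two values, but by less than every power of $\eps$.
\end{example}

\cite{sz} derive the equivalence from the orthogonality relation $m(1)=a(1)^2$, and note that it fails for $K=[0,1]$ and $\xi=2$. Our results show that the size of the gap depends on the length of the projection along the ray $\{z\xi:z>0\}$. When $0\in K$, as in their example, $a(z)\le|\xi|z$ and the integral in \eqref{eq:intro} diverges at zero. Exact equivalence thus corresponds to $\delta=\infty$.

\section{Conclusions}
\label{sec:con}

In a diffusion market with constant coefficients, we have found the exponent of the gap between the MMV and MV values for every closed convex constraint that excludes zero, with an error that is uniform over all such constraints. For small risk aversion and under \eqref{eq:ND}, the same exponent measures the cost of using the MV strategy. The proof relies on deterministic coefficients in Lemma \ref{lem:feedback}, where the marginal utility martingale is shown to move in the direction of the optimal portfolio. Random coefficients add a hedging term to this martingale, and we do not treat that case.

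\end{document}
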